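# WORST-CASE AND TYPICAL ITERATION COUNTS FOR THE SINE TRANSFORM PRECONDITIONER ON BANDED TOEPLITZ EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boman and Koltracht showed that conjugate gradients with their sine transform preconditioner solves a symmetric Toeplitz system with positive symbol and bandwidth $2b+1$ in at most $2b-1$ steps. We determine how far this count can be lowered when the energy norm of the error need only be reduced by a factor $\varepsilon$, in exact arithmetic and for every right-hand side. The worst case lies between $2\lfloor b/2\rfloor+1$ and $2\lfloor b/2\rfloor+O(\log(2/\varepsilon))$, and it equals the former when $1/3<\varepsilon<1$. Typical matrices need far fewer steps. If the symbol is the squared modulus of a polynomial of degree $b$ with independent standard Gaussian coefficients, then for fixed $\varepsilon$ the count is $b^{1/3}$ up to powers of $\log b$, from above and from below. This holds with probability $1-O(1/\log b)$ at each order $n>2b+1$.

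**Key words.** Toeplitz matrix, conjugate gradient algorithm, sine transform, lower bound, random polynomial

**AMS subject classifications.** 65F08, 65F10, 15B05, 60G15

## 0. Introduction

The preconditioned conjugate gradient algorithm (PCGA) has been a standard method for positive definite Toeplitz systems since the work of Strang [13]. Throughout this paper $A=(a_{|i-j|})_{i,j=1}^n$ is real, $a_k=0$ for $k>b$, and

$$f(\theta)=a_0+2\sum_{k=1}^b a_k\cos k\theta>0\ \text{ for all }\theta,\qquad b\ge2,\qquad n>2b+1. \tag{1}$$

The preconditioner $P$ is the matrix $P_b$ of Boman and Koltracht [3]; see also Bini and Di Benedetto [2]. Its eigenvectors are the columns of the discrete sine transform, and its eigenvalues are $f(\theta_k)$, where $\theta_k=k\pi/(n+1)$, $1\le k\le n$.

It is shown in [3, §4.1] that $P^{-1}A$ has at most $2b-1$ distinct eigenvalues, so the PCGA terminates within $2b-1$ steps. The experiments in that paper look quite different. They report at most 10 steps for $b=20$ and 7 steps for $b=100$. This raises two questions.

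*Question 1.* How many steps can be needed to reach a given tolerance?

*Question 2.* How many steps does a typical banded matrix need?

Earlier work mostly bounds the count from above through the outlying eigenvalues. Chan and Strang [4] found the limiting spectrum for a circulant preconditioner, and Ku and Kuo [10] related the spectra for circulant, cosine and sine type preconditioners. Hanke and Nagy [7] obtained termination in $b+1$ steps with a different preconditioner. Conjugate gradients on Wishart matrices is analyzed in [5], and the conditioning of random banded Toeplitz matrices in [11]. We know of no earlier matching upper and lower bounds for either question.

Let $N_\varepsilon(A)$ be the number of steps needed, in exact arithmetic, to reduce the $A$-norm of the error by the factor $\varepsilon\in(0,1)$ for every right-hand side. Put $m=\lfloor b/2\rfloor$. Our answer to Question 1 is

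$$2m+1\le \max_{f,n}N_\varepsilon(A)\le 2m+O(\log(2/\varepsilon)).$$

Thus the leading term $2b$ can be replaced by $b$ and by nothing smaller. If $f$ is fixed before $n$ tends to infinity, the same statement holds with $m$ in place of $2m$.

For Question 2 we generate $A$ from a polynomial factor of its symbol, as is done for the banded tests in [3], but we give the factor independent standard Gaussian coefficients. Our main result is that, for fixed $\varepsilon$ and with probability $1-O(1/\log b)$,

$$b^{1/3}(\log b)^{-C}\le N_\varepsilon(A)\le b^{1/3}(\log b)^2\log(2/\varepsilon).$$

The lower bound is the harder part. Neither a large condition number nor a large number of outliers implies it, because the outliers might form a few clusters. We show that they do not. Up to logarithmic factors, every $\lambda$ between $1$ and $b^{2/3}$ lies within $\sqrt\lambda$ of an eigenvalue.

Section 1 recalls two facts about the PCGA, and §2 reduces the spectrum of $P^{-1}A$ to matrices of order $b-1$. The worst case is settled in §3 and the random case in §4. Section 5 records the limits of the results.

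## 1. Counting steps of the PCGA

Let $e_k$ be the largest possible ratio of the $A$-norm of the error after $k$ steps to its initial value. Thus $N_\varepsilon(A)=\min\{k:e_k\le\varepsilon\}$. Write $\Sigma$ for the spectrum of $P^{-1}A$. If the eigencomponents of the initial error have squared $A$-norms $w_\lambda$, then the squared error after $k$ steps is

$$\min\Big\{\sum_{\lambda\in\Sigma}w_\lambda\,p(\lambda)^2:\ \deg p\le k,\ p(0)=1\Big\}. \tag{2}$$

Both lemmas below are standard; see [1], [8] for the first and [6] for the second. The Chebyshev polynomials are denoted by $T_k$.

LEMMA 1.1. *Let $\Lambda\ge1$, and suppose that a finite subset of $[1/2,\infty)$ has at most $j$ points above $\Lambda$. Then there is a polynomial $p$ of degree at most $j+k$, with $p(0)=1$, such that on this set*

$$|p|\le 1\Big/T_k\Big(\frac{2\Lambda+1}{2\Lambda-1}\Big)\le2\exp\big(-k\sqrt{2/\Lambda}\big).$$

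*Proof.* Multiply the normalized Chebyshev polynomial of $[1/2,\Lambda]$ by $1-x/\lambda$ for each point $\lambda>\Lambda$. These factors lie in $[0,1]$ on that interval. □

LEMMA 1.2. *Let $\lambda_0,\dots,\lambda_k$ be distinct points of $\Sigma$, and let $\pi_j=\prod_{i\ne j}\lambda_i/|\lambda_i-\lambda_j|$. Then $e_k\ge1/\sum_j\pi_j$.*

*Proof.* Take $w_{\lambda_j}=\pi_j/\sum_i\pi_i$. For $p$ as in (2), Lagrange interpolation and the Cauchy–Schwarz inequality give

$$1\le\sum_j\pi_j|p(\lambda_j)|\le\Big(\sum_j\pi_j\Big)\Big(\sum_jw_{\lambda_j}p(\lambda_j)^2\Big)^{1/2}.\qquad\square$$

## 2. Reduction to the corners

Let $J$ be the anti-identity and $G=(a_{i+j})_{i,j=1}^{b-1}$. By [3, eq. (3)],

$$A=P+H,\qquad H=\operatorname{diag}(G,\,0,\,JGJ).$$

The matrix $G$ depends linearly on $f$. For real $w$ we have $w^TGw=\frac1{2\pi}\int_{-\pi}^{\pi} f(\theta)(\sum_j w_je^{ij\theta})^2d\theta$. Hence $\|G\|\le\max|f|$, whatever the sign of $f$.

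DEFINITION 1. *Let $u(\theta)=(\sin j\theta)_{j=1}^{b-1}$ and $\Gamma(\theta,\vartheta)=u(\theta)^TGu(\vartheta)$. Let*

$$M_\pm=\frac4{n+1}\sum_k\frac{u(\theta_k)u(\theta_k)^T}{f(\theta_k)},$$

*where $k$ runs over the odd indices for $M_+$ and over the even indices for $M_-$.*

PROPOSITION 2.1. *The set $\Sigma$ consists of $1$ and the eigenvalues of $I+M_+G$ and $I+M_-G$. Each of these two matrices has at most $m$ eigenvalues above $1$. Moreover, $\Sigma\subset(1/2,\infty)$.*

*Proof.* Define isometries $E_\pm:\mathbb R^{b-1}\to\mathbb R^n$ by $E_\pm w=(w,0,\pm Jw)/\sqrt2$. Then $H=E_+GE_+^T+E_-GE_-^T$. The $k$th sine vector is symmetric for odd $k$ and skew for even $k$. It follows that $M_\pm=E_\pm^TP^{-1}E_\pm$, which is positive definite.

On the symmetric and skew subspaces, $P^{-1}A$ acts as $I+P^{-1}E_\pm GE_\pm^T$. Since $\operatorname{rank}H<n$, the first claim follows.

The entries of $G$ with $i,j>m$ vanish, so its quadratic form is zero on a subspace of codimension $m$. Hence $G$ has at most $m$ positive eigenvalues. So does $M_\pm G$, by Sylvester's law of inertia.

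Finally, the circulant of order $2n+2$ with symbol $f$ is positive definite. Its quadratic form at $(0,x,0,Jx)$ is $2x^T(A+H)x$. Thus $2A-P=A+H$ is positive definite. □

In the next lemma, square brackets denote divided differences.

LEMMA 2.2. *Let $f(\theta)=\varphi(2\cos\theta)$, where $\varphi$ is any real polynomial of degree at most $b$, and put $\tilde f(\theta)=\sum_{k=1}^ba_k\sin k\theta$. Then*

$$(2\cos\theta-2\cos\vartheta)\,\Gamma(\theta,\vartheta)=\tilde f(\theta)\sin\vartheta-\tilde f(\vartheta)\sin\theta, \tag{3}$$

$$\Gamma(\theta,\vartheta)=\frac{\sin\theta\sin\vartheta}{\pi}\int_0^\pi\varphi[2\cos\theta,2\cos\vartheta,2\cos\psi]\,d\psi. \tag{4}$$

*Proof.* By linearity take $f=2\cos k\theta$, so that $\Gamma=\sum_{i=1}^{k-1}\sin i\theta\,\sin(k-i)\vartheta$. Apply $2\cos\theta\sin i\theta=\sin(i+1)\theta+\sin(i-1)\theta$ in each variable. The sum then telescopes to (3). The classical integral

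$$\frac1\pi\int_0^\pi\frac{\cos k\theta-\cos k\psi}{\cos\theta-\cos\psi}\,d\psi=\frac{\sin k\theta}{\sin\theta}$$

says that $\tilde f(\theta)/\sin\theta$ is the mean of $\varphi[2\cos\theta,2\cos\psi]$ over $\psi$. One more divided difference gives (4). □

Eigenvalues will be located by the following residual bound. Its constant does not involve $\|M_+\|$, which will be large.

LEMMA 2.3. *The matrix $S=M_+^{-1}+G$ has its eigenvalues in $[\min f,\max f]$. If $w^TGw>0$ and $\mu$ is real, then*

$$\operatorname{dist}(1+\mu,\Sigma)\le\Big(\frac{\max f}{w^TGw}\Big)^{1/2}\|M_+Gw-\mu w\|.$$

*Proof.* From $AP^{-1}E_+=E_+(I+GM_+)$ we obtain $E_+^TA^{-1}E_+=S^{-1}$. This proves the first claim. The symmetric matrix $Y=S^{1/2}M_+S^{1/2}$ is similar to $M_+S=I+M_+G$, and

$$(Y-(1+\mu)I)S^{1/2}w=S^{1/2}(M_+Gw-\mu w).$$

Since $\|S^{1/2}w\|^2\ge w^TGw$, the usual residual bound for $Y$ gives the result. □

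## 3. The worst case

Let $j(\varepsilon)$ be the least $j$ with $T_j(3)>1/\varepsilon$. Then $j(\varepsilon)=O(\log(2/\varepsilon))$. For instance, $j(\varepsilon)=1$ for $1/3<\varepsilon<1$, and $j(10^{-7})=10$. We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

The examples in this section have the following form. Choose distinct $\vartheta_1,\dots,\vartheta_m\in(0,\pi)$ and put $\xi_i=2\cos\vartheta_i$. Let $q(\xi)=\prod_i(\xi-\xi_i)$, and let $L_1,\dots,L_m$ be the Lagrange polynomials for these nodes. Set

$$f_\delta(\theta)=q(2\cos\theta)^2+\sum_{i=1}^m\delta^iL_i(2\cos\theta)^2. \tag{5}$$

This symbol has degree $2m\le b$. For $\delta>0$ it is positive, and $f_\delta(\vartheta_i)=\delta^i$.

Put $v_i=u(\vartheta_i)/(q'(\xi_i)\sin\vartheta_i)$. We have $q^2[\xi_i,\xi_j,\xi]=q(\xi)^2/((\xi-\xi_i)(\xi-\xi_j))$, also when $i=j$. For $\delta=0$, formula (4) therefore gives

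$$v_i^TGv_j=B_{ij},\qquad B_{ij}=\frac1\pi\int_0^\pi L_i(2\cos\psi)L_j(2\cos\psi)\,d\psi. \tag{6}$$

The Gram matrix $B$ is positive definite.

### 3.1. Arbitrary symbol and order

THEOREM 3.1. *Let $0<\varepsilon<1$. Every $A$ satisfying (1) has $N_\varepsilon(A)\le2m+j(\varepsilon)$, and some such $A$ has $N_\varepsilon(A)\ge2m+1$.*

*Proof.* The upper bound follows from Proposition 2.1 and Lemma 1.1 with $\Lambda=1$.

For the lower bound it suffices to produce, for each $R$, eigenvalues $1=\lambda_0<\lambda_1<\dots<\lambda_{2m}$ whose consecutive ratios exceed $R$. Indeed, as $R\to\infty$ the numbers in Lemma 1.2 then satisfy $\pi_0\to1$ and $\pi_j\to0$ for $j\ge1$, so $e_{2m}\to1$. We choose the nodes, then $n$, and then $\delta$.

Take $\xi_i=i\eta$ with $\eta>0$ small. For $p(\xi)=\sum_{j<m}p_j\xi^j$, the Rayleigh quotient of $B$ at the vector $(p(\xi_i))_i$ is

$$\frac{\pi^{-1}\int_0^\pi p(2\cos\psi)^2d\psi}{\sum_ip(i\eta)^2}\asymp\frac{\sum_jp_j^2}{\sum_j\eta^{2j}p_j^2},$$

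with constants depending only on $m$. By the minimax principle, the eigenvalues of $B$ have the orders $1,\eta^{-2},\dots,\eta^{-2(m-1)}$. Fix $\eta$ so that their consecutive ratios exceed $2R$.

For large $n$, move each $\vartheta_i$ to a nearest grid point $\theta_{k_i}$ with $k_i$ odd, and form (5) with the moved nodes. The symbol $f_0$ is positive at the grid points of even index, so $M_-$ is defined for it. For each fixed odd $d$, as $n\to\infty$,

$$(n+1)^2f_0(\theta_{k_i+d})\to4\pi^2d^2q'(\xi_i)^2\sin^2\vartheta_i.$$

Also $f_0(\theta)\ge c\min_i|\theta-\theta_{k_i}|^2$ on $[0,\pi]$, with $c>0$ independent of $n$. Since $\sum_{d\text{ odd}}d^{-2}=\pi^2/4$, dominated convergence yields

$$\frac{M_-}{n+1}\to\frac14\sum_iv_iv_i^T.$$

By (6), $m$ eigenvalues of $M_-G/(n+1)$ converge to those of $B/4$. Fix $n$ so large that $I+M_-G$ has $m$ eigenvalues above $R$ with consecutive ratios above $R$. By continuity this remains true for $f_\delta$ when $\delta$ is small. These eigenvalues are $\lambda_1,\dots,\lambda_m$.

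Now let $\delta\to0$. The matrix $A$ tends to the Toeplitz matrix of $f_0$, which is positive definite because $f_0\ge0$ and $f_0\not\equiv0$. The matrix $P$ has the eigenvalues $\delta,\dots,\delta^m$, and its other eigenvalues stay away from zero. By the minimax principle, the $m$ largest eigenvalues of $P^{-1}A$ have the orders $\delta^{-1},\dots,\delta^{-m}$. For small $\delta$ they serve as $\lambda_{m+1},\dots,\lambda_{2m}$. □

Thus the PCGA can make arbitrarily little progress for $2m$ steps, but $2m+1$ steps always reduce the error by a factor of three.

### 3.2. Fixed symbol

The preceding example tunes $f$ to the grid. When $f$ is fixed and $n$ grows, the leading term is halved again.

THEOREM 3.2. *Let $0<\varepsilon<1$. For each $f$ as in (1), $N_\varepsilon(A)\le m+j(\varepsilon)$ for all sufficiently large $n$. For some such $f$, $N_\varepsilon(A)\ge m+1$ for all sufficiently large $n$.*

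*Proof.* Both $M_+$ and $M_-$ converge to the positive definite matrix $M=\frac2\pi\int_0^\pi uu^Tf^{-1}d\theta$. So $\Sigma$ converges to the set consisting of $1$ and the eigenvalues of $I+MG$. This set lies in $[1/2,\infty)$ and has at most $m$ points above $1$. Apply Lemma 1.1 to it with $\Lambda=1$ and $k=j(\varepsilon)$. For large $n$ the resulting polynomial has modulus below $\varepsilon$ on $\Sigma$.

For the lower bound, fix the nodes in (5). Near $\vartheta_i$ we have $f_\delta\asymp(\theta-\vartheta_i)^2+\delta^i$. Hence, as $\delta\to0$,

$$M=\sum_ic_iv_iv_i^T+O(\log(1/\delta)),\qquad c_i\asymp\delta^{-i/2}.$$

Let $S=M^{-1}+G$. By Lemma 2.3, $S$ is positive definite and $G\preceq S\preceq(\max f_\delta)I$. By (6), the Gram matrix of the vectors $S^{1/2}v_i$ therefore stays between two positive multiples of $I$.

It follows that the $m$ largest eigenvalues of $S^{1/2}MS^{1/2}$, which is similar to $I+MG$, have the orders $\delta^{-1/2},\dots,\delta^{-m/2}$. Fix $\delta$ small and apply Lemma 1.2 as before. □

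## 4. Random banded matrices

Let $g_0,\dots,g_b$ be independent real standard Gaussian variables, and set

$$h(\theta)=b^{-1/2}\sum_{k=0}^bg_ke^{ik\theta},\qquad f=|h|^2,\qquad \ell=\log b. \tag{7}$$

Then $A$ is the covariance matrix of a moving average process with a random filter. The factor $b^{-1/2}$ does not affect $P^{-1}A$.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. Let $b$ be sufficiently large, let $n>2b+1$, and let $f$ be given by (7). With probability at least $1-C/\ell$, the symbol is positive and*

$$b^{1/3}\ell^{-C}\le N_\varepsilon(A)\le b^{1/3}\ell^2\log(2/\varepsilon)\qquad\text{for all }0<\varepsilon\le1-1/\ell.$$

The proof occupies the rest of this section. We assume throughout that $b$ is large, and $c,C$ denote positive absolute constants.

### 4.1. Gaussian estimates and the upper bound

Put

$$\mathcal I=[\pi/4,3\pi/4],\qquad \omega(\theta)=\min(1,b\sin\theta),\qquad f_*=\max(f,b^{-6}).$$

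Since $|\sin j\theta|\le j\sin\theta$ on $(0,\pi)$, we have $\|u(\theta)\|\le\sqrt b\,\omega(\theta)$. Call $h$ *tame* if $\max|h|\le\ell$. Bernstein's inequality then gives $|h'|\le b\ell$ and $|h''|\le b^2\ell$. Complex random variables are regarded as vectors in $\mathbb R^2$.

LEMMA 4.2. *Let $\theta\in(0,\pi)$ and $\vartheta,\vartheta'\in\mathcal I$, with $\theta\ne\vartheta$ and $\vartheta'\ne\vartheta$.*

(i) *The density of $h(\theta)$ is at most $C/\omega(\theta)$. Its conditional density given $h(\vartheta)$ is at most $C\omega(\theta)^{-1}\min(1,b|\theta-\vartheta|)^{-2}$.*

(ii) *The polynomial $h$ is tame with probability at least $1-b^{-10}$, and $f\equiv f_*$ with probability at least $1-1/b$.*

(iii) *The covariance matrix of $(h(\vartheta),h'(\vartheta)/b)$ is within $O(1/b)$ of a fixed positive definite matrix whose leading $2\times2$ block is $I/2$. The covariances between this vector and the corresponding one at $\vartheta'$ are $O(1/(b|\vartheta-\vartheta'|))$.*

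*Proof.* (i) Let $d=\lfloor b/2\rfloor$. Let $w$ range over the real polynomials of degree at most $d$ whose coefficient vectors have norm at most one. The values $b^{-1/2}w(e^{i\theta})$ fill an ellipse with squared semiaxes

$$\frac1{2b}\Big(d+1\pm\Big|\frac{\sin(d+1)\theta}{\sin\theta}\Big|\Big).$$

Its area is at least $c\,\omega(\theta)$. The maximal density of a planar linear image of a standard Gaussian vector is inversely proportional to the area of the image of the unit ball. This proves the first bound.

Next we find an integer $p\le b/4$ with

$$|\cos p\theta-\cos p\vartheta|\ge c\min(1,b|\theta-\vartheta|). \tag{8}$$

Put $t=|\theta-\vartheta|/2\le3\pi/8$ and $p_0=\lceil\min(b/5,1/(2t))\rceil$. Both $p=p_0$ and $p=p_0+1$ satisfy $\sin pt\ge c\min(1,bt)$. One of them also satisfies $|\sin(p(\theta+\vartheta)/2)|\ge c$, because $(\theta+\vartheta)/2\in[\pi/8,7\pi/8]$. This gives (8).

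Consider the space of polynomials $(1-2z^p\cos p\vartheta+z^{2p})w(z)$ with $w$ real and $\deg w\le d$. They vanish at $e^{i\vartheta}$, so $h(\vartheta)$ depends only on the component of $(g_k)$ orthogonal to this space. Condition on that component.

Multiplication by the first factor increases coefficient norms by at most a factor of $4$. At $e^{i\theta}$ that factor has modulus $2|\cos p\theta-\cos p\vartheta|$. So the image of the unit ball of the space has area at least $c\,\omega(\theta)\min(1,b|\theta-\vartheta|)^2$, which proves the second bound.

(ii) By Bernstein's inequality, $\max|h|$ is at most twice its maximum over $O(b)$ equally spaced points. So $h$ fails to be tame with probability $O(be^{-c\ell^2})$.

Divide $[0,\pi]$ into $Q=\lceil\pi\ell b^4\rceil$ equal intervals. If $h$ is tame and $\min|h|<b^{-3}$, then $|h|\le2b^{-3}$ at some midpoint. The sum of $1/\omega$ over the midpoints is $O(Q)$. By (i), this event has probability $O(Qb^{-6})=O(\ell b^{-2})$.

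(iii) The covariances are linear combinations of the sums $b^{-1}\sum_k(k/b)^je^{ik\psi}$ and their conjugates. Here $j\le2$, and $\psi$ is a sum or difference of the angles involved. For $0<|\psi|\le3\pi/2$ these sums are $O(1/(b|\psi|))$ by summation by parts. For $\psi=0$ they equal $1/(j+1)+O(1/b)$. The limiting covariance is nonsingular because $1\cdot\frac13>(\frac12)^2$. □

If a complex random variable $Z$ has density at most $\beta$, integration in polar coordinates gives

$$\mathbb E\,\frac1{\max(|Z|^2,b^{-6})}\le1+C\beta\ell. \tag{9}$$

*Proof of the upper bound in Theorem 4.1.* We use a trace argument of the kind given by Spielman and Woo [12]. By Lemma 4.2(i) and (9), $\mathbb E[\omega(\theta)/f_*(\theta)]\le C\ell$. Markov's inequality and Lemma 4.2(ii) show that, with probability $1-O(1/\ell)$, $h$ is tame, $f\equiv f_*$, and

$$\operatorname{tr}(M_++M_-)\le\frac{4b}{n+1}\sum_{k=1}^n\frac{\omega(\theta_k)}{f(\theta_k)}\le b\ell^2.$$

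Since $\|G\|\le\ell^2$, the positive eigenvalues of $M_+G$ and $M_-G$ have sum at most $b\ell^4$. Let $j=\lceil(b\ell^4)^{1/3}\rceil$. At most $j$ points of $\Sigma$ exceed $2j^2$, so Lemma 1.1 gives $N_\varepsilon(A)\le j+\lceil j\log(2/\varepsilon)\rceil$. For large $b$ this is at most $b^{1/3}\ell^2\log(2/\varepsilon)$. □

### 4.2. The eigenvalue produced by a small value of the symbol

We show next that a grid point where $h$ is small produces an eigenvalue at a predictable location. A small independent perturbation of $h$ will then spread these locations out. Linearization near small values is used by Konyagin and Schlag [9], and together with a Gaussian perturbation by Yakir and Zeitouni [14], to study the minimum modulus of a random polynomial.

Let $K$ be a large absolute constant, and fix a scale $\sigma$ with

$$b^{-2/3}\ell^K\le\sigma\le\ell^{-K}. \tag{10}$$

Write $X\prec Y$, or $Y\succ X$, if $X\le\ell^CY$ with $C$ independent of $K$, $n$ and $\sigma$. Write $\tilde O(Y)$ for a scalar or vector whose norm is $\prec Y$.

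Let $\mathcal G=\{\theta_k:k\text{ odd}\}$. Its spacing is $\Delta/b$, where $\Delta=2\pi b/(n+1)<\pi$, and

$$M_+=\frac{2\Delta}{\pi b}\sum_{\theta\in\mathcal G}\frac{u(\theta)u(\theta)^T}{f(\theta)}. \tag{11}$$

Let $D$ be the least integer multiple of $\Delta$ with $D\ge\sigma$, and put

$$s=\sqrt{\sigma D},\qquad\rho=\ell^{-2}.$$

Then $\sigma\le s\le D$ and $s\le2\sqrt\sigma$. In particular, each of the finitely many quantities $\tilde O(s)$ below is $o(\ell^{-2})$ once $K$ is large enough.

We realize $h$ as

$$h=\sqrt{1-s^2}\,h_0+s\,h_1,$$

where $h_0$ and $h_1$ are independent copies of the polynomial in (7).

DEFINITION 2. *Take every $(D/\Delta)$th point of $\mathcal G\cap\mathcal I$ as a test point. A test point $\vartheta$ is marked if*

$$|h_0(\vartheta)|\le s\quad\text{and}\quad1\le|\beta|\le2,\qquad\text{where }\beta=h_0'(\vartheta)/b.$$

*For a marked point let $\gamma=\Gamma_0(\vartheta,\vartheta)/b$, where $\Gamma_0$ is the kernel $\Gamma$ of the symbol $|h_0|^2$. With $t=b(\theta-\vartheta)$, define*

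$$\Phi_\vartheta(z)=\frac{2\gamma\Delta}{\pi|\beta|^2}\sum_{j\in\mathbb Z}\frac1{|z+j\Delta|^2},\qquad V(\vartheta)=\Delta\sum_{\theta\in\mathcal G,\ |t|>\rho}\frac{\omega(\theta)}{|t|\,f_*(\theta)}.$$

The function $\Phi_\vartheta$ depends only on $h_0$, and it predicts the eigenvalue. The number $V(\vartheta)$ measures interference from the rest of the grid.

LEMMA 4.3. *Suppose that $h_0$ is tame and $\vartheta$ is marked. Then $c\ell^{-2}\le\gamma\le\ell^2$. Suppose further that $h_1$ and $h$ are tame, that $f\equiv f_*$, and that $z=h(\vartheta)/\beta$ satisfies $|z|\le2s$ and $\operatorname{Im}z\ge\ell^{-6}s$. Then*

$$\operatorname{dist}(\Phi_\vartheta(z),\Sigma)\prec\sigma^{-1/2}+V(\vartheta).$$

*Proof.* The upper bound on $\gamma$ follows from $\|u\|^2\le b$ and $\max|h_0|^2\le\ell^2$.

For the lower bound, choose real $r_0,r_1=O(s)$ so that $\hat h=h_0-r_0-r_1e^{i\theta}$ vanishes at $\vartheta$. This is possible because $\vartheta\in\mathcal I$. Taylor's theorem gives $|\hat h(\theta)|\ge|t|/2$ for $|t|\le\rho$. As a polynomial in $2\cos\theta$, the symbol $|\hat h|^2$ has a double zero at $2\cos\vartheta$. By (4), its kernel at $(\vartheta,\vartheta)$ equals

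$$\frac{\sin^2\vartheta}{\pi}\int_0^\pi\frac{|\hat h(\theta)|^2\,d\theta}{(2\cos\theta-2\cos\vartheta)^2}\ge c\rho b.$$

The symbols $|\hat h|^2$ and $|h_0|^2$ differ uniformly by $\tilde O(s)$, so their kernels differ by $\tilde O(bs)$. Hence $\gamma\ge c\ell^{-2}$.

Now make the further assumptions and put $w=u(\vartheta)$. Since $f-|h_0|^2=\tilde O(s)$,

$$w^TGw=b\gamma+\tilde O(bs)\succ b. \tag{12}$$

By (11),

$$M_+Gw=\frac{2\Delta}{\pi b}\sum_{\theta\in\mathcal G}\frac{u(\theta)\Gamma(\theta,\vartheta)}{f(\theta)}. \tag{13}$$

Consider first the terms with $|t|>\rho$. The conjugate Dirichlet kernel has $L^1$ norm $O(\ell)$, so $\max|\tilde f|\le C\ell^3$. Formula (3) gives $|\Gamma(\theta,\vartheta)|\prec b/|t|$. These terms therefore contribute $\tilde O(\sqrt b\,V(\vartheta))$ to (13).

Next let $|t|\le\rho$. Since $|h'(\vartheta)/b-\beta|\le2\ell s$, Taylor's theorem gives

$$|h(\theta)-\beta(z+t)|\le\ell|t|(2s+|t|).$$

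If $|t|\ge4s$, then $|z+t|\ge|t|/2$. If $|t|<4s$, we use $|z+t|\ge\ell^{-6}s$. In both cases $|z+t|\succ|t|+s$. In both cases, too, the relative error in replacing $h(\theta)$ by $\beta(z+t)$ is at most $1/2$ and is $\tilde O(|t|+s)$. Thus

$$\frac1{f(\theta)}=\frac1{|\beta|^2|z+t|^2}+\tilde O\Big(\frac1{|t|+s}\Big).$$

From (12) and the bounds $\|u\|\le b^{1/2}$, $\|u'\|\le b^{3/2}$ and $\|G\|\le\ell^2$, we also have

$$u(\theta)\Gamma(\theta,\vartheta)=b\gamma w+\tilde O\big(b^{3/2}(|t|+s)\big).$$

The values of $t$ on $\mathcal G$ are multiples of $\Delta$. The terms with $|t|\le\rho$ therefore contribute

$$\frac{2\gamma\Delta}{\pi|\beta|^2}\sum_{|j\Delta|\le\rho}\frac{w}{|z+j\Delta|^2}+\tilde O\Big(\sqrt b\sum_{|j\Delta|\le\rho}\frac{\Delta}{|j|\Delta+s}\Big).$$

The last sum is at most $\Delta/s+2\log(1+\rho/s)\prec\sigma^{-1/2}$. Extending the first sum to all $j$ changes the coefficient of $w$ by $O(\gamma/\rho)=\tilde O(1)$. Altogether,

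$$\|M_+Gw-\Phi_\vartheta(z)w\|\prec\sqrt b\,\big(\sigma^{-1/2}+V(\vartheta)\big).$$

Lemma 2.3 and (12) complete the proof, since the shift by $1$ in that lemma is absorbed in $\sigma^{-1/2}$. □

### 4.3. Gaps in the spectrum

PROPOSITION 4.4. *There is an absolute constant $C_0$ such that, with probability $1-O(1/\ell)$,*

$$\operatorname{dist}(\lambda,\Sigma)\le\ell^{C_0}\sqrt\lambda\qquad\text{for all }1\le\lambda\le b^{2/3}\ell^{-C_0}.$$

*Proof.* We show that for each $\sigma$ in (10), with probability $1-O(\ell^{-2})$,

$$\operatorname{dist}(\lambda,\Sigma)\prec\sigma^{-1/2}\quad\text{for all integers }\lambda\in[\ell^3/\sigma,\,2\ell^3/\sigma]. \tag{14}$$

This event depends only on $h$, so we may take a union bound over the $O(\ell)$ dyadic values of $\sigma$. The remaining values $\lambda\le2\ell^{K+3}$ are covered by the eigenvalue $1$ when $C_0$ is large. It therefore suffices to prove (14).

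*Step 1: there are many marked points.* Let $X$ be their number. The number of test points is $\asymp b/D$. By Lemma 4.2(iii), each is marked with probability $\asymp s^2$. So $\mathbb EX\asymp b\sigma$, and $b\sigma\ge b^{1/3}$.

For two test points at distance at least $\ell^2/b$, the cross-covariances in Lemma 4.2(iii) are $O(\ell^{-2})$. On the bounded set that defines marking, the joint density is then at most $1+O(\ell^{-2})$ times the product of the marginal densities.

For closer pairs, suppose that $h_0$ is tame. Two marked points at distance $|t|/b\le\rho/b$ satisfy $|t|/2\le2s$, by Taylor's theorem. Since $s\le D$, an interval of length $\rho/b$ contains at most five marked points. So each marked point has $O(\ell^4)$ others within distance $\ell^2/b$. The event that $h_0$ is not tame contributes at most $b^4b^{-10}$ to the expected number of close pairs. Consequently

$$\operatorname{Var}X\le C\ell^{-2}(\mathbb EX)^2+C\ell^4\,\mathbb EX.$$

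By Chebyshev's inequality, with probability $1-O(\ell^{-2})$ the polynomial $h_0$ is tame and $X\ge cb\sigma$. In that case select marked points from left to right, keeping them at least $\ell^2/b$ apart. This gives a set $\mathcal S$, determined by $h_0$, with $|\mathcal S|\succ b\sigma$.

*Step 2: the total interference is small.* Fix a test point $\vartheta$; the formula for $V(\vartheta)$ makes sense whether or not it is marked. Condition on $h_0(\vartheta)$ and $h_1$. By Lemma 4.2(i), for $|t|>\rho$ the conditional density of $h(\theta)$ is $\prec1/\omega(\theta)$. By (9), the conditional mean of $V(\vartheta)$ is

$$\prec\sum_{\rho<|j\Delta|\le\pi b}\frac1{|j|}\prec1.$$

Multiply by the indicator of $|h_0(\vartheta)|\le s$, take expectations, and sum over the test points. Markov's inequality then shows that, with probability at least $1-\ell^{-2}$,

$$\sum_{\vartheta\text{ marked}}V(\vartheta)\prec b\sigma. \tag{15}$$

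*Step 3: each selected point can produce each target.* Fix $h_0$ as in Step 1, a point $\vartheta\in\mathcal S$, and $\lambda$ as in (14). Let $\kappa=\ell^{-6}$, and let $z=x+iy$ with $|x|\le\kappa s$. Put $\Psi(z)=\Delta\sum_j|z+j\Delta|^{-2}$.

At $y=s$, comparison with an integral gives $\Psi\le\Delta/s^2+\pi/s\le C/\sigma$. Hence $\Phi_\vartheta(z)\le C\ell^2/\sigma<\lambda$.

At $y=\kappa s$, the terms with $|j\Delta|\le y$ give $\Psi\ge\max(\Delta,y)/(5y^2)$. If $\Delta\ge\sigma$, then $s^2=\sigma\Delta$; otherwise $s\le\sqrt2\,\sigma$. In either case $\Psi\ge c/(\kappa\sigma)$. Hence $\Phi_\vartheta(z)\ge c\ell^4/\sigma>\lambda$.

So $\Phi_\vartheta(x+iy_x)=\lambda$ for some $y_x\in[\kappa s,s]$. For $y>0$, the function $\Phi_\vartheta$ decreases in $y$, while $y^2\Phi_\vartheta$ increases. It follows that on the set

$$Z_{\vartheta,\lambda}=\{x+iy:\ |x|\le\kappa s,\ y_x\le y\le(1+\sqrt\sigma)y_x\}$$

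we have

$$|\Phi_\vartheta(z)-\lambda|\le2\sqrt\sigma\,\lambda\prec\sigma^{-1/2}. \tag{16}$$

This set has area at least $2\kappa^2s^2\sqrt\sigma$, and its points satisfy the conditions on $z$ in Lemma 4.3. Say that $\vartheta$ *hits* $\lambda$ if $h(\vartheta)/\beta\in Z_{\vartheta,\lambda}$.

*Step 4: every target is hit often.* Keep $h_0$ fixed. By Lemma 4.2(iii) and the separation of $\mathcal S$, the covariance matrix of $(h_1(\vartheta))_{\vartheta\in\mathcal S}$ differs from $I/2$ by a matrix with absolute row sums $O(1/\ell)$. Enlarging the probability space, we may therefore write this vector as $W'+W''/2$. Here $W''$ is standard Gaussian in $\mathbb R^{2|\mathcal S|}$, and $W'$ is an independent centered Gaussian vector with covariance at most $I/2$.

With probability at least $1-e^{-c|\mathcal S|}$ we have $\|W'\|^2\le2|\mathcal S|$. Then $|W'(\vartheta)|\le2$ for at least half of the points of $\mathcal S$. Condition on such a $W'$. For these points the variables

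$$\frac{h(\vartheta)}{s\beta}=\frac1\beta\Big(\sqrt{1-s^2}\,\frac{h_0(\vartheta)}s+W'(\vartheta)+\frac{W''(\vartheta)}2\Big)$$

are independent, and each has density at least $c$ on the disk of radius $2$ about the origin. So these points hit a given $\lambda$ independently, each with probability $\succ\sqrt\sigma$.

The mean number of hits is thus $\succ b\sigma^{3/2}$. By (10), $b\sigma^{3/2}\ge\ell^{3K/2}$, so the mean exceeds $\ell^2$ when $K$ is large. By Chernoff's bound, the number of hits is at least half its mean, except with probability $e^{-c\ell^2}$. There are at most $b$ targets. Hence, with probability $1-O(\ell^{-2})$, every target is hit by $\succ b\sigma^{3/2}$ points.

*Step 5: conclusion.* Intersect the events above with the events that $h_1$ and $h$ are tame and that $f\equiv f_*$. The intersection has probability $1-O(\ell^{-2})$. Given a target $\lambda$, (15) shows that one of the points hitting it satisfies

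$$V(\vartheta)\prec\frac{b\sigma}{b\sigma^{3/2}}=\sigma^{-1/2}.$$

Lemma 4.3 and (16), applied at this point, give (14). □

### 4.4. The lower bound

*Proof of the lower bound in Theorem 4.1.* Assume the event of Proposition 4.4, and put

$$\Lambda=\ell^{2C_0+2},\qquad k=\lfloor b^{1/3}\ell^{-2C_0-1}\rfloor.$$

For $1\le j\le k$, apply the proposition at $\Lambda j^2$. It gives an eigenvalue $\lambda_j=\Lambda\tau_j^2$, with $\tau_j>0$ and $|\tau_j^2-j^2|\le j/\ell$. Hence $|\tau_j-j|\le1/\ell$. Let $\lambda_0=1$.

For the unperturbed nodes, with $i$ running from $1$ to $k$,

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$

Replacing each node $i$ by $\tau_i$ multiplies this product by at most

$$\exp\Big(\frac C\ell\sum_{i\ne j}\Big(\frac1i+\frac1{|i-j|}\Big)\Big)=O(1).$$

The numbers in Lemma 1.2 therefore satisfy

$$\pi_j\le\frac C{\lambda_j-1}=O\Big(\frac1{\Lambda j^2}\Big)\quad(j\ge1),\qquad\pi_0=\prod_{j=1}^k\frac{\lambda_j}{\lambda_j-1}=1+O(1/\Lambda).$$

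So $e_k\ge1-O(1/\Lambda)>1-1/\ell$. Thus $N_\varepsilon(A)>k$ whenever $\varepsilon\le1-1/\ell$. □

## 5. Remarks

All counts above refer to exact arithmetic and to the preconditioner of [3]. The lower bounds use a right-hand side chosen for the matrix. A particular one, such as the vector of ones used in [3], may converge faster. The banded test matrices of [3] are deterministic, so Theorem 3.1 applies to them but Theorem 4.1 does not.

The exponent $1/3$ is sharp for the model (7), but the powers of $\log b$ have not been optimized. We do not know whether they can be removed. Nor have we determined the exact additive term in Theorems 3.1 and 3.2 when $\varepsilon\le1/3$.

## REFERENCES

[1] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] D. BINI AND F. DI BENEDETTO, *A new preconditioner for the parallel solution of positive definite Toeplitz systems*, in Proc. 2nd ACM Symposium on Parallel Algorithms and Architectures, 1990, pp. 220–223.

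[3] E. BOMAN AND I. KOLTRACHT, *Fast transform based preconditioners for Toeplitz equations*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 628–645.

[4] R. H. CHAN AND G. STRANG, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Statist. Comput., 10 (1989), pp. 104–119.

[5] P. DEIFT AND T. TROGDON, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, Quart. Appl. Math., 79 (2021), pp. 125–161.

[6] A. GREENBAUM, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[7] M. HANKE AND J. G. NAGY, *Toeplitz approximate inverse preconditioner for banded Toeplitz matrices*, Numer. Algorithms, 7 (1994), pp. 183–199.

[8] A. JENNINGS, *Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method*, J. Inst. Math. Appl., 20 (1977), pp. 61–72.

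[9] S. V. KONYAGIN AND W. SCHLAG, *Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle*, Trans. Amer. Math. Soc., 351 (1999), pp. 4963–4980.

[10] T.-K. KU AND C.-C. J. KUO, *Design and analysis of Toeplitz preconditioners*, IEEE Trans. Signal Process., 40 (1992), pp. 129–141.

[11] P. MANRIQUE, *The condition number of a random banded Toeplitz matrix is typically large*, arXiv:2602.12581, 2026.

[12] D. A. SPIELMAN AND J. WOO, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816, 2009.

[13] G. STRANG, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math., 74 (1986), pp. 171–176.

[14] O. YAKIR AND O. ZEITOUNI, *The minimum modulus of Gaussian trigonometric polynomials*, Israel J. Math., 245 (2021), pp. 543–566.
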